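# Polynomial-Time Posterior Sampling for Planar Phase Unwrapping With Convex Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the clique potentials of a first-order Markov random field are convex, graph cuts find the most probable unwrapping of a phase image. They do not say how probable it is, or what the alternatives are. This paper shows that, on planar graphs, the whole posterior distribution is tractable. We consider energies that are sums of convex functions of wrap-count differences, each finite on at most K values; the L^p energies, p ≥ 1, with qualities in a fixed positive range are covered by truncation. Given a minimizer, our algorithm samples the posterior and approximates its normalizing constant to accuracy ε in Õ(n⁶K⁵ε⁻³) unit-cost operations for n pixels, whatever the data and the temperature. If the second differences of the potentials are bounded below by a positive constant, the cost is Õ(n⁵ε⁻²). The proof rests on a variance inequality for the worm dynamics on integer flows with log-concave weights. For volumes with only two slices, approximating the normalizing constant is as hard as approximately counting independent sets in bipartite graphs.**

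***Index Terms*—Approximate counting, Bayesian estimation, convex potentials, Markov chain Monte Carlo, phase unwrapping (PU), planar graphs, worm algorithm.**

## I. Introduction

Radar interferometry, magnetic resonance imaging, and optical metrology measure a phase $\phi$ only through its principal value $\psi$. The two are related by

$$\phi=\psi+2\pi k, \tag{1}$$

and phase unwrapping (PU) is the estimation of the integers $k$ [2]. A wrong integer often displaces a whole region. One therefore wants to know which regions of an unwrapped image can be trusted.

The Bayesian formulation expresses this question through the posterior distribution of the wrap counts. Work on that posterior falls into three classes.

Optimization methods compute its mode. Network algorithms do so for the $L^1$ and $L^2$ energies [3]–[5]. The PUMA algorithm of Bioucas-Dias and Valadão [1] does so for every convex potential, by a sequence of graph cuts.

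Approximate inference methods, such as belief propagation [6] and simulated tempering [7], explore the posterior without a general guarantee. Such a guarantee would also matter in theory. For example, the estimator with which Garban and Sepúlveda [8] recover a Gaussian free field from its wrapped values is the posterior mean.

Approximate counting methods have guarantees, but for particular weights. On a planar graph, a wrap-count image is an integer flow on the dual graph. Edge weights with real-rooted generating polynomials can be simulated by parallel 0–1 edges, so the permanent algorithm of Jerrum, Sinclair, and Vigoda [9] applies to them. Miao [10, App. A] uses permanents to treat the XY model. The weights of a general convex potential are only log-concave. Physicists simulate such flows with the worm algorithm [11], whose Ising version is known to mix rapidly [12].

### A. Contributions

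The main contribution is a counterpart, for inference, of the convex-potential theorem of [1]. On a planar graph, convexity suffices to sample the posterior and to approximate its normalizing constant in polynomial time (Theorem 1). No assumption is made on the noise level or on the residues. The algorithm starts from the graph cut solution and raises the temperature gradually.

The technical core is a variance inequality for the worm dynamics, valid for flows on any connected graph (Theorem 2). For strongly convex potentials, its constant does not depend on the range of the flow. For even potentials of bounded range, it gives a polynomial relaxation time for the untuned worm algorithm, observed at its closed configurations. We also give a hardness result for two-slice volumes (Proposition 1).

Several ingredients come from elsewhere. Tuning the weights of near-solutions along an annealing schedule is the method of [9]. The nonnegativity of the form $Q_x$ in Lemma 1 is an instance of the signature property of Lorentzian polynomials [13], [14].

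Three further ideas are recalled from 2026 preprints on counting common matroid bases and contingency tables [15]:

- transporting a signed measure by successive conditioning, while tracking such a form;
- ordering the conditioning by an acyclicity argument;
- observing the chain only at exact solutions.

This attribution is from memory and has not been checked against the texts. No statement of [15] is used. If those preprints count bounded integer flows, as we recall, polynomial time without our explicit exponents could also be derived from them through gadgets. What we add is the identity (14) for arbitrary log-concave weights, the splitting at the mode that removes the dependence on the range, and the resulting bounds for the worm algorithm and for PU.

## II. Problem Formulation

Let $\mathcal G$ be a connected simple planar graph with $n\ge2$ vertices (pixels) and $m\le 3n$ oriented edges. A wrap-count image $\mathbf k$ assigns an integer to each pixel, with the value $0$ at one reference pixel. Write $\Delta k_e$ for its difference along the edge $e$, and define

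$$E(\mathbf k)=\sum_e V_e(\Delta k_e),\qquad \mathcal Z=\sum_{\mathbf k}e^{-E(\mathbf k)}. \tag{2}$$

The posterior is $e^{-E(\mathbf k)}/\mathcal Z$. The model of [1] corresponds to

$$V_e(j)=q_e\,V(2\pi j+\Delta\psi_e), \tag{3}$$

where the quality $q_e$ includes the inverse temperature. As in [1], there are no unary terms.

We assume that each $V_e:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex and is finite on an interval of at most $K$ integers, and that $E$ is finite somewhere. Convexity is needed only on the integers, so the $2\pi$-periodically convex potentials of [1] qualify. Unbounded ranges are treated in Section V. Let $\alpha\ge0$ be a lower bound on the second differences of all the $V_e$ within their intervals.

A minimizer $\mathbf k^*$ of $E$ can be computed in polynomial time [1], [16], and we take it as given. Arithmetic, exponentials, logarithms, evaluations of $V_e$, and uniform random numbers have unit cost. The symbol $\tilde O$ hides powers of $\ln(nK/\epsilon)$.

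*Theorem 1:* Under these assumptions, for every $\epsilon\in(0,1)$, a randomized algorithm can

1. output an image whose law is within total variation distance $\epsilon$ of the posterior;
2. output a number that lies in $[e^{-\epsilon}\mathcal Z,e^{\epsilon}\mathcal Z]$ with probability at least $3/4$.

It uses $\tilde O(n^6K^5\epsilon^{-3})$ operations. If $\alpha>0$, it uses $\tilde O(n^5(1+1/\alpha)^4\epsilon^{-2})$ operations.

*Proof:* See the Appendix.

## III. Posterior Sampling by a Sequence of Worm Moves

We first rewrite the posterior as a distribution on flows. We then bound the cost of moving one end of an open flow, deduce the variance inequality, and give the algorithm.

### A. Mapping the Posterior Onto Flows

Replace each bridge of $\mathcal G$ by two parallel edges with potential $V_e/2$. This changes $m$ and $\alpha$ by at most a factor of two, and we keep the same letters. The dual graph $\mathcal H$ is then connected and loopless, with $N\le m$ nodes.

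For an integer flow $y$ on $\mathcal H$, let $\partial y$ be its vector of net outflows. The map $\mathbf k\mapsto y=\Delta(\mathbf k-\mathbf k^*)$ is a bijection onto the circulations, that is, the flows with $\partial y=0$. This is our only use of planarity.

Give the two directions of $e$ the lengths $V_e(\Delta k_e^*\pm1)-V_e(\Delta k^*_e)$. Since $\mathbf k^*$ is optimal and $V_e$ is convex, no directed cycle has negative length. A shortest-path computation therefore gives node potentials whose differences $c_e$ satisfy

$$V_e(\Delta k_e^*+j)-V_e(\Delta k_e^*)-c_ej\ge0$$

for $j=\pm1$, and hence for all $j$. The terms $c_ej$ cancel on circulations. Set

$$U_e(j)=V_e(\Delta k_e^*+j)-V_e(\Delta k_e^*)-c_ej+\zeta j^2,\qquad \zeta=\frac{\epsilon}{8mK^2}, \tag{4}$$

and $U(y)=\sum_eU_e(y_e)$. On circulations, $e^{-U(y)}$ equals $e^{E(\mathbf k^*)-E(\mathbf k)}$ times a factor in $[e^{-\epsilon/8},1]$.

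In Sections III-B and III-C, $\mathcal H$ may be any connected loopless multigraph. Fix $\theta\in(0,1)$ and put $\kappa=1-\theta$. A weight $w_e:\mathbb Z\to[0,\infty)$ is *$\theta$-concave* if its support is a nonempty interval and

$$w_e(j-1)\,w_e(j+1)\le\theta\,w_e(j)^2\quad\text{for all } j.$$

For $\beta\ge1$, the weights $e^{-\beta U_e}$ have this property with $\theta=e^{-\alpha-2\zeta}$.

Let $w(y)=\prod_ew_e(y_e)$. Let $\Omega(b)$ be the set of flows of positive weight with $\partial y=b$, and let $Z(b)$ be their total weight. With $\delta_s$ denoting the indicator of node $s$, we abbreviate

$$\Omega_0=\Omega(0),\quad Z_0=Z(0),\quad \Omega_{st}=\Omega(\delta_s-\delta_t),\quad Z_{st}=Z(\delta_s-\delta_t).$$

A flow in $\Omega_{st}$ has *tail* $s$ and *head* $t$. When $Z_0>0$, we write $\mu=w/Z_0$ for the distribution on $\Omega_0$.

### B. Cost of Moving the Head

Fix an integer vector $b$ whose entries sum to one. The elements of $\Omega(b-\delta_t)$ are called states with head $t$. A *move* joins a state with head $u$ to the state with head $v$ obtained by pushing one more unit along an edge from $u$ to $v$. A *current* $I$ is an antisymmetric function on moves, and its *source* at $y$ is $\sum_{y'}I(y,y')$.

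*Lemma 1:* Let the weights be $\theta$-concave, positive everywhere on the edges of a spanning tree, and of finite support on the other edges. Let the real vector $h$ satisfy $\sum_th_tZ(b-\delta_t)=0$. Then there is a current with source $h_tw(y)$ at each state $y$ with head $t$ such that, for every node $x$,

$$\kappa\sum_{y\in\Omega(b-\delta_x)}\frac{1}{w(y)}\sum_{y'}I(y,y')^2\ \le\ Q_x(h), \tag{5}$$

where

$$Q_x(h)=-\sum_{t,t'}h_th_{t'}\,Z(b+\delta_x-\delta_t-\delta_{t'}).$$

*Proof:* See the Appendix.

A *tuning* is an array $r_{st}\ge0$ with $r_{ss}=1$, and with $r_{st}>0$ whenever $Z_{st}>0$. For a function $f$ on flows, define

$$\mathcal E_s(f)=\sum\min\left\{\frac{w(y)}{r_{su}},\frac{w(y')}{r_{sv}}\right\}\big(f(y)-f(y')\big)^2. \tag{6}$$

The sum runs once over each move joining some $y\in\Omega_{su}$ to some $y'\in\Omega_{sv}$. Let $\bar f_{st}$ and $\bar f_0$ be the $w$-weighted means of $f$ on $\Omega_{st}$ and $\Omega_0$.

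*Lemma 2:* Let the weights be $\theta$-concave with finite supports.

(a) For all nodes $s,x,t$, we have $Z_{sx}Z_{xt}\le2Z_0Z_{st}$.

(b) Every sequence $j\mapsto Z(c+j(\delta_u-\delta_v))$ is log-concave and has no internal zeros.

(c) If $Z_0$ and $Z_{st}$ are positive, then

$$(\bar f_{st}-\bar f_0)^2\le\frac{2\,\mathcal E_s(f)}{\kappa Z_0Z_{st}}\sum_xr_{sx}Z_{xt}.$$

*Proof:* See the Appendix.

### C. Convergence Analysis

From now on, each support has at most $K$ points and $Z_0>0$. Put $\Lambda=\min\{K,1/\kappa\}$. A tuning is *accurate* if each $r_{st}$ is within a factor of four of $Z_{st}/Z_0$.

*Theorem 2:* Let the weights be $\theta$-concave. If the tuning is accurate, or identically one, then every $f$ satisfies

$$Z_0\operatorname{Var}_\mu f\le\frac{392\,N\Lambda^3}{\kappa}\sum_s\deg(s)\,\mathcal E_s(f). \tag{7}$$

*Proof:* See the Appendix.

The *worm chain* lives on $\Omega_0$ and the sets $\Omega_{st}$ with $s\ne t$. At each step it stays put with probability $1/2$. Otherwise it acts as follows.

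- At $y\in\Omega_{st}$, it chooses a uniform edge at $t$ and proposes to move the head across it, giving $y'$ with head $t'$. It accepts with probability $\min\{1,\,w(y')r_{st}/(w(y)r_{st'})\}$, which is zero if $w(y')=0$.
- At $y\in\Omega_0$, it selects node $s$ with probability $\deg(s)^2/(2m)^2$ and proceeds as above with $t=s$. If no node is selected, it stays put.

The chain is reversible for the probability measure

$$\nu(y)=\frac{w(y)}{\Xi}\times\begin{cases}4m^2,&y\in\Omega_0,\\ \deg(s)\deg(t)/r_{st},&y\in\Omega_{st},\ s\ne t,\end{cases} \tag{8}$$

where $\Xi$ is the normalizing constant. Its *trace* is the sequence of its visits to $\Omega_0$. Define

$$\tau=3200\,Nm^2\Lambda^3/\kappa. \tag{9}$$

*Lemma 3:* Under the assumptions of Theorem 2, the trace is reversible for $\mu$, has nonnegative spectrum, and has spectral gap at least $1/\tau$. If the tuning is accurate, the following also hold.

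(a) Started from $\mu$, the chain returns to $\Omega_0$ after at most five steps on average.

(b) Run the chain from $\mu$ for $\lceil10^4\tau\rceil$ steps. Let $O_{st}$ and $O_0$ count its visits to $\Omega_{st}$ and $\Omega_0$. For each $s\ne t$, with probability at least $3/4$, the number

$$\frac{4m^2\,r_{st}}{\deg(s)\deg(t)}\cdot\frac{O_{st}}{O_0} \tag{10}$$

is within a factor of two of $Z_{st}/Z_0$.

*Proof:* See the Appendix.

### D. Sampling Algorithm

We use the weights $e^{-\beta U_e}$ and lower $\beta$ to one. Put

$$A=m\ln(2K),\qquad \eta=\frac1{2A},\qquad \beta_i=(1+\eta)^{\ell-i},$$

where $\ell$ is the least integer with $\beta_0\ge\zeta^{-1}\ln(100m/\epsilon)$. Thus $\ell=\tilde O(m)$.

Let $d_{st}$ be the shortest-path distance for the directed lengths $U_e(\pm1)$. Let $W_{uv}$ be the sum of $e^{-\beta_0U_e(\pm1)}$ over the edges joining $u$ and $v$, with the sign that sends flow from $u$ to $v$. The parameters $T$, $M$, $M'$, and a limit on the total number of steps are fixed in the proof of Theorem 1.

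**Algorithm 1** Posterior Sampling From the Graph Cut Solution

**Procedure** Draw($i$): Set $y=0$. For $i'=0,\dots,i$, run the worm chain with parameter $\beta_{i'}$ and tuning $r^{i'}$ until its $T$th return to $\Omega_0$. Return $y$.

**Initialization:** $r^0_{st}=\sum_{j<N}(W^j)_{st}$ for $s\ne t$.

1. **for** $i=0,\dots,\ell-1$ **do**
2. &emsp;Repeat $M$ times: call Draw($i$), continue the chain, and compute (10) for all pairs.
3. &emsp;Set $r^{i+1}_{st}$ to the median estimate times $e^{(\beta_i-\beta_{i+1})d_{st}}$, or to zero if $d_{st}=\infty$.
4. **end for**
5. *To sample:* return the image corresponding to Draw($\ell$).
6. *To estimate $\mathcal Z$:* for $i=1,\dots,\ell$, let $\bar X_i$ be the average of $e^{-\eta\beta_iU(y)}$ over $M'$ calls to Draw($i$). Return $e^{-E(\mathbf k^*)}/\prod_i\bar X_i$.

## IV. Nonplanar Graphs

Graph cuts minimize convex energies on any graph. For inference, the situation changes as soon as the image has a second slice. The benchmark is #BIS, the problem of counting the independent sets of a bipartite graph. It is complete for a large class of approximate counting problems [17].

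*Proposition 1:* Fix $V(x)=|x|^p$ with $p\ge1$. Given a bipartite graph $B$ and $\epsilon\in(0,1)$, one can construct in polynomial time an instance of (3) on a grid with two slices, and a number $E_0$, such that $e^{E_0}\mathcal Z$ is within $\epsilon$ of the number of independent sets of $B$. The qualities take two values, $0$ and $q$, where $q$ is polynomial in the size of $B$ and in $\ln(1/\epsilon)$.

*Proof:* Let $L$ and $R$ be the two sides of $B$. Add a path $o,o',o''$ with wrapped phases $0,-\pi/2,-\pi$, and take $o$ as the reference. Join $o''$ to all of $L$, and join $o$ to all of $R$. Give $L$ the wrapped phase $0$ and $R$ the wrapped phase $-\pi$.

Every edge attains its own minimum energy exactly when the following conditions hold:

- $\phi_{o'}=-\pi/2$ and $\phi_{o''}=-\pi$;
- $\phi_u\in\{-2\pi,0\}$ for $u\in L$, and $\phi_v\in\{-\pi,\pi\}$ for $v\in R$;
- no edge $uv$ of $B$ has $(\phi_u,\phi_v)=(-2\pi,\pi)$.

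These configurations correspond to the independent sets of $B$.

Represent vertex $i$ by row $i$ of the first slice and column $i$ of the second, joined at position $(i,i)$ and all carrying the phase of $i$. Represent an edge $ij$ by the interslice edge at $(i,j)$. Give these $m$ grid edges quality $q$, and all others quality $0$. Let $E_0$ be the sum of the individual edge minima.

Each used edge has at most two minimizing differences. Relative to the minimum, its other differences have total weight at most $Ce^{-q}$ for $q\ge1$, with $C$ an absolute constant. The unwanted configurations thus contribute at most $(2+Ce^{-q})^m-2^m$ to $e^{E_0}\mathcal Z$. This is below $\epsilon$ for some $q=O(m+\ln(1/\epsilon))$. ∎

## V. Application Examples

*1) The $L^p$ Energies:* Suppose that the $V_e$ are convex and finite on all of $\mathbb Z$, with $V_e(j)\ge V_e(0)+a|j|-a'$ for some $a>0$. Relative to the weight of $\mathbf k=\mathbf 0$, the images with some $|\Delta k_e|>R$ have total weight at most

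$$e^{ma'-aR/2}\Big(\sum_je^{-a|j|/2}\Big)^m\le e^{ma'-aR/2}(1+4/a)^m.$$

For fixed $a$ and $a'$, truncation at $R=O(n+\ln(1/\epsilon))$ therefore has error at most $\epsilon$.

This covers $V(x)=|x|^p$ for every fixed $p\ge1$, when the nonzero qualities lie in a fixed positive range and their edges form a connected graph. For $p=2$ we may take $\alpha=8\pi^2\min_eq_e$, the minimum being over those edges. The cost is then $\tilde O(n^5\epsilon^{-2})$.

*2) Reliability of an Unwrapping:* Theorem 1 gives the posterior probability $e^{-E(\mathbf k^*)}/\mathcal Z$ of the PUMA solution to small relative error. Repeated sampling gives, to small additive error, the probability that each wrap count is correct under the model. Moreover, $\mathcal Z$ is the data-dependent factor of the likelihood of $\psi$. It thus bears on the choice of potential, a question left open in [1].

*3) The Untuned Worm Algorithm:* Let $\mathcal H$ be any connected loopless multigraph. Let the weights be even and log-concave, supported on intervals of at most $K$ points, and take $r\equiv1$.

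Multiplying $w_e(j)$ by $e^{-j^2/(mK^2)}$ makes the weights $\theta$-concave with $1/\kappa=O(mK^2)$. It changes each side of (7) by at most a constant factor. By the proof of Lemma 3, the trace of the original chain has relaxation time $O(Nm^3K^5)$.

Lemma 2(b) extends to log-concave weights by continuity, and evenness gives $Z_{st}=Z_{ts}$. Hence $Z_{st}\le Z_0$, so the mean time between visits to $\Omega_0$ is at most two. By duality, this applies at every temperature to planar solid-on-solid surfaces with bounded steps and flat or free boundary conditions.

## VI. Concluding Remarks

In the plane, the convexity that makes the most probable unwrapping computable also makes the posterior tractable. In three dimensions, the same conclusion would yield an approximation scheme for #BIS.

Our exponents are too large for practical images, and we report no experiments. The proof does not cover nonconvex potentials, nor joint unwrapping and denoising, which introduces unary terms.

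## Appendix

*Proof of Lemma 1:* We use induction on the number of edges outside the spanning tree. Every set $\Omega(c)$, with $c$ summing to zero, is finite and nonempty.

Suppose first that $\mathcal H$ is a tree. There is one state for each head $t$, of weight $P_t$, and the sources $\lambda_t=h_tP_t$ sum to zero. Root the tree at $x$, and let $S_e$ be the set of nodes beyond $e$. The unique current with these sources has magnitude $|\lambda(S_e)|$ on $e$.

The flow with divergence $b+\delta_x-\delta_t-\delta_{t'}$ arises from the state with head $x$ by pushing one unit to $t$ and one unit to $t'$. Its weight is

$$\frac{P_tP_{t'}}{P_x}\prod_{e:\ t,t'\in S_e}\theta_e .$$

Here $\theta_e\le\theta$ is a ratio $w_e(j-1)w_e(j+1)/w_e(j)^2$ that does not depend on $t$ or $t'$. Expand one minus the product as a telescoping sum, and use $\sum_t\lambda_t=0$. This gives

$$P_x\,Q_x(h)=\sum_e(1-\theta_e)\,\lambda(S_e)^2\prod_{e'\text{ between }x\text{ and }e}\theta_{e'}. \tag{11}$$

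Keeping only the edges incident to $x$ proves (5).

Now let $e$ be an edge from $u$ to $v$ outside the tree, with weights $w_j$ supported on $[j_0,j_1]$. Primes will refer to the graph without $e$. Put

$$b_j=b-j(\delta_u-\delta_v),\qquad z_j=Z'(b_j-\delta_u)=Z'(b_{j+1}-\delta_v)>0,$$

and define $\gamma_j$ by

$$\gamma_jz_j=\sum_{i\le j}w_i\sum_th_tZ'(b_i-\delta_t).$$

By the hypothesis on $h$, we have $\gamma_j=0$ unless $j_0\le j<j_1$.

For each $y'\in\Omega'(b_j-\delta_u)$, send the current $\gamma_jw'(y')$ along the move that changes $y_e$ from $j$ to $j+1$. These moves contribute

$$\sum_j\frac{\gamma_j^2z_j}{w_j}\ \text{ for }x=u,\qquad \sum_j\frac{\gamma_j^2z_j}{w_{j+1}}\ \text{ for }x=v \tag{12}$$

to the sum in (5), and nothing for other $x$. Throughout, terms with a vanishing $\gamma$ are omitted.

The sources still to be routed in the slice $y_e=j$ are $H^j_t\,w'(y')$, where

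$$H^j=w_jh+g^j,\qquad g^j=\gamma_{j-1}\delta_v-\gamma_j\delta_u .$$

They sum to zero by the choice of $\gamma_j$. Define the matrix $A^j_{tt'}=Z'(b_j+\delta_x-\delta_t-\delta_{t'})$. By induction, these sources can be routed inside the slice with a contribution to the left side of (5) of at most

$$-(H^j)^{\mathsf T}A^jH^j/w_j. \tag{13}$$

We expand (13) and sum over $j$. The terms quadratic in $h$ give $Q_x(h)$. The mixed terms cancel, because $A^j\delta_u=A^{j+1}\delta_v$. Finally, with $B_j=A^j_{uv}$, we have $A^j_{uu}=B_{j+1}$ and $A^j_{vv}=B_{j-1}$. Collecting the coefficient of each $B_j$ yields

$$Q_x(h)=-\sum_j\frac{(H^j)^{\mathsf T}A^jH^j}{w_j}+\sum_jB_j\left(\frac{\gamma_{j-1}^2}{w_{j-1}}-\frac{2\gamma_{j-1}\gamma_j}{w_j}+\frac{\gamma_j^2}{w_{j+1}}\right). \tag{14}$$

By $\theta$-concavity and completion of the square, each bracket is at least

$$\kappa\max\{\gamma_{j-1}^2/w_{j-1},\ \gamma_j^2/w_{j+1}\}.$$

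Now $B_j=z_{j-1}$ when $x=u$, and $B_j=z_j$ when $x=v$. The last sum in (14) is therefore nonnegative for every $x$, and it is at least $\kappa$ times (12) for $x=u,v$. This proves (5). ∎

*Proof of Lemma 2:* Choose a spanning tree. On each of its edges, extend the weight beyond each endpoint $j$ of its support by $w_e(j)\,\xi^k\theta^{k^2}$ at distance $k$. For small $\xi>0$ the extension is $\theta$-concave, and Lemma 1 applies. All sums below are finite and continuous as $\xi\to0$.

For $h=\delta_t/Z(b-\delta_t)-\delta_{t'}/Z(b-\delta_{t'})$, we obtain

$$0\le Q_x(h)=\frac{2Z(b+\delta_x-\delta_t-\delta_{t'})}{Z(b-\delta_t)Z(b-\delta_{t'})}-\frac{Z(b+\delta_x-2\delta_t)}{Z(b-\delta_t)^2}-\frac{Z(b+\delta_x-2\delta_{t'})}{Z(b-\delta_{t'})^2}. \tag{15}$$

Taking $b=\delta_t$ and dropping the last term gives $Z_{xt}Z_{tt'}\le2Z_0Z_{xt'}$, which is (a).

Taking $x=t'$ gives $Z(c+\delta_{t'}-\delta_t)\,Z(c+\delta_t-\delta_{t'})\le Z(c)^2$, with $c=b-\delta_t$. A limit of positive log-concave sequences is log-concave without internal zeros, so (b) follows.

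For (c), take $b=\delta_s$ and $t'=s$. Then $Q_x(h)\le2Z_{xt}/(Z_0Z_{st})$, and the current of Lemma 1 satisfies

$$\bar f_{st}-\bar f_0=\sum_{\text{moves}}I(y,y')\big(f(y)-f(y')\big).$$

The reciprocal of the coefficient in (6) is at most $r_{su}/w(y)+r_{sv}/w(y')$. The Cauchy–Schwarz inequality and (5) give

$$(\bar f_{st}-\bar f_0)^2\le\kappa^{-1}\mathcal E_s(f)\sum_xr_{sx}Q_x(h).$$

In this step, extend $f$ by zero to the new states and replace any zero $r_{sx}$ by a positive number. Letting $\xi\to0$, and then letting those numbers tend to zero, proves (c). ∎

*Proof of Theorem 2:* A *box* $\sigma$ restricts each edge to an interval. The restricted weights are $\theta$-concave, and we write $Z^\sigma$ for their partition functions. We split the circulations recursively into boxes, until each box contains only one.

**Choice of the split.** Shrink each interval of the current box to the smallest one containing the values taken by its circulations. Call a node *active* if it meets an edge whose interval has more than one point. We claim that some active node $u$ satisfies

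$$r_{ux}Z^\sigma_{xu}\le16\,Z^\sigma_0\quad\text{for all }x. \tag{16}$$

A node $x$ violating (16) differs from $u$. It is also active, since every flow in the box has zero divergence at an inactive node. If the claim failed, there would be a cycle $u_1,\dots,u_k,u_{k+1}=u_1$ with

$$\prod_ir_{u_iu_{i+1}}\ \prod_i\frac{Z^\sigma_{u_{i+1}u_i}}{Z_0^\sigma}>16^k.$$

Iterating Lemma 2(a) bounds the second product by $2^k$. For an accurate tuning it also bounds the first by $8^k$, and this bound is trivial for $r\equiv1$. The contradiction proves the claim.

Choose an edge $e$ at $u$ whose interval has more than one point, and orient it from $u$ to $v$. Write $w_i=w_e(i)$, and let $a_i=w_iz_i$ be the weight of the circulations in the box with $y_e=i$.

Apply Lemma 2(b) with $w_e$ replaced by the indicator of $0$. It shows that $z_i$ is positive and log-concave on the interval, so $a_i$ is $\theta$-concave. Choose $j$ and $j+1$ in the interval so that one of them maximizes $a_i$. Split the box into $y_e\le j$ and $y_e>j$, and let $L$ and $R$ be the weights of the circulations in the two parts.

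**Cost of one split.** Let $F_i$ be the mean of $f$ over the circulations in the box with $y_e=i$. Let $\mathcal E^i$ be the part of $\mathcal E_u(f)$ coming from moves inside the box that either change $y_e$ between $i$ and $i+1$, or keep $y_e=i+1$. Let $\rho_i^x$ be the weight of the flows in the box with tail $x$, head $u$, and $y_e=i$.

Pushing a unit along $e$ maps the circulations with $y_e=i$ bijectively onto the flows with tail $u$, head $v$, and $y_e=i+1$. Let $G_i$ be the mean of $f$ over the latter. Since $\rho_i^v=w_iz_{i+1}$, the Cauchy–Schwarz inequality bounds $(F_i-G_i)^2$ by the first part of $\mathcal E^i$ times

$$\frac1{z_i}\left(\frac1{w_i}+\frac{r_{uv}}{w_{i+1}}\right)=\frac{a_{i+1}+r_{uv}\rho_i^v}{a_ia_{i+1}}.$$

Next apply Lemma 2(c) in the slice $y_e=i+1$. There, $Z_0$, $Z_{uv}$, and $Z_{xv}$ equal $a_{i+1}$, $w_{i+1}z_i$, and $w_{i+1}\rho_i^x/w_i$, respectively. Thus $(G_i-F_{i+1})^2$ is at most the second part of $\mathcal E^i$ times $2\sum_xr_{ux}\rho^x_i/(\kappa a_ia_{i+1})$. Combining the two bounds,

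$$(F_i-F_{i+1})^2\le\frac{C_i\,\mathcal E^i}{a_ia_{i+1}},\qquad C_i=a_{i+1}+\frac3\kappa\sum_xr_{ux}\rho_i^x. \tag{17}$$

By (16), $\sum_iC_i\le49NZ_0^\sigma/\kappa$.

Summation by parts shows that the difference between the means of $f$ on the two parts is $D=\sum_i\Phi_i(F_i-F_{i+1})$, where

$$\Phi_i=\frac1L\sum_{i'\le i}a_{i'}\quad(i\le j),\qquad \Phi_i=\frac1R\sum_{i'>i}a_{i'}\quad(i\ge j).$$

For $i\le j$, log-concavity gives $\Phi_i\le a_i/a_j$, and $\theta$-concavity gives $a_i/a_{i+1}\le\theta^{j-i}a_j/a_{j+1}$. Together with the symmetric bounds for $i\ge j$, this yields

$$\Phi_i^2\le\theta^{|i-j|}\,\frac{a_ia_{i+1}}{a_ja_{j+1}}. \tag{18}$$

Because we split next to a maximum, $a_{j-k}\le\theta^{k-1}a_j$ for $k\ge1$. Hence $L\le2\Lambda a_j$, and likewise $R\le2\Lambda a_{j+1}$. From (17), (18), and the Cauchy–Schwarz inequality,

$$\frac{LR}{Z_0^\sigma}D^2\le\frac{196\,N\Lambda^2}{\kappa}\sum_i\theta^{|i-j|}\mathcal E^i. \tag{19}$$

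**Summation.** By the law of total variance, $Z_0\operatorname{Var}_\mu f$ is the sum of the left sides of (19) over all splits.

Fix a move with tail $u$. The boxes containing both of its states form a nested sequence. Along this sequence, consider the splits that use the node $u$ and a given edge $e$ at $u$. The index $i$ of the move is the same in all of them, while their thresholds $j$ are distinct. The coefficients $\theta^{|i-j|}$ of the move therefore sum to at most $2\Lambda$. Summing over the $\deg(u)$ choices of $e$ proves (7). ∎

*Proof of Lemma 3:* By (6) and (8), the Dirichlet form of the worm chain is

$$\mathcal D(f)=\frac1{2\Xi}\sum_s\deg(s)\,\mathcal E_s(f).$$

The trace of a reversible chain on $\Omega_0$ is reversible. Its Dirichlet form is $\mathcal D(f)/\nu(\Omega_0)$, with $f$ extended harmonically [18]. Here this equals $\sum_s\deg(s)\mathcal E_s(f)/(8m^2Z_0)$, so (7) gives the gap. Both chains hold with probability at least $1/2$, so their spectra are nonnegative.

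For an accurate tuning, $\Xi\le20m^2Z_0$ and $\nu(\Omega_0)\ge1/5$. Kac's formula then gives (a).

By Lemma 2(a) and (c),

$$(\bar f_{st}-\bar f_0)^2\le\frac{16N}{\kappa Z_0}\mathcal E_s(f)\le\tau\mathcal D(f).$$

Let $S$ be $\Omega_0$ or a nonempty $\Omega_{st}$, and put $g=\mathbf 1_S/\nu(S)-1$. The $\nu$-mean of $f$ is a convex combination of the means on these sets. Hence $\langle g,f\rangle_\nu^2\le4\tau\mathcal D(f)$ for all $f$.

Expanding $g$ in eigenfunctions shows that its average over $T'$ stationary steps has second moment at most $8\tau/T'$. Starting from $\mu\le5\nu$ multiplies this bound by at most five. For $T'\ge10^4\tau$, Chebyshev's inequality shows that the frequency of $S$ has relative error above $1/4$ with probability at most $0.064$. Applying this to $\Omega_{st}$ and $\Omega_0$, and using (8), proves (b). If $\Omega_{st}$ is empty, (10) is exactly zero. ∎

*Proof of Theorem 1:* We use a superscript $\beta$ for the weights $e^{-\beta U}$, and write $\mu_i$ for the law on circulations at $\beta_i$.

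**Initialization.** Every flow with tail $s$ and head $t\ne s$ is the sum of a simple path from $s$ to $t$ and a circulation, both agreeing with it in sign on every edge. Since $U_e$ is convex and $U_e(0)=0$, its energy is at least the sum of their energies. As $U\ge0$, the minimum energy on $\Omega_{st}$ is $d_{st}$. Also,

$$\Sigma_{st}\le Z^{\beta_0}_{st}\le Z_0^{\beta_0}\,\Sigma_{st},$$

where $\Sigma_{st}$ is the total weight of the simple paths from $s$ to $t$.

The bound $U_e(j)\ge\zeta j^2$ and the choice of $\beta_0$ give $1\le Z_0^{\beta_0}\le1+\epsilon/40$. They also show that the entries of $W$ sum to some $\omega\le1/50$. Every walk is a simple path with a closed walk inserted at each of its nodes. Therefore

$$\Sigma_{st}\le r^0_{st}\le\Sigma_{st}\,e^{\omega/(1-\omega)},$$

and $r^0$ is accurate. The point mass at $y=0$ is at most $2\mu_0$.

**The schedule.** For $d_{st}<\infty$, including $s=t$, the function

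$$g_{st}(\beta)=\ln Z^\beta_{st}+\beta d_{st}$$

is convex and nonincreasing on $[0,\infty)$, with values in $[0,A]$. Hence $-g_{st}'(\beta)\le A/\beta$, and

$$0\le g_{st}(\beta_i)-g_{st}(\beta_{i-1})\le1/2. \tag{20}$$

It follows that $\mu_{i-1}\le2\mu_i$. It also follows that line 3 of Algorithm 1 gives an accurate tuning whenever the medians are within a factor of two of their targets.

**The chains.** Call one pass through the loop in Draw a *stage*, and let $J$ be the total number of stages. Set

$$T=\lceil\tau\ln(20J/\epsilon)\rceil,\qquad M=O(\ln(N\ell/\epsilon)).$$

Suppose that a stage has an accurate tuning and starts from a law bounded by $2\mu_i$. By Lemma 3, it ends within total variation distance $\epsilon/(20J)$ of $\mu_i$. The bound $2\mu_i$ persists at every return, so the stage takes at most $10T$ steps on average.

Consider an ideal run that halts at the first inaccurate tuning. After each stage, it replaces the state, through a maximal coupling, by an exact sample of $\mu_i$. Each call to Draw uses fresh randomness and tunings computed from earlier calls. In the ideal run, the calls therefore return independent exact samples.

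By Lemma 3(b) and the Chernoff bound for the medians, the ideal run halts early with probability at most $\epsilon/20$. Before halting, it differs from the real run with probability at most $\epsilon/20$.

Its expected number of steps is $\tilde O(\ell^2\tau M)$ for sampling, and $\tilde O(\ell^2\tau(M+M'))$ for estimating $\mathcal Z$. We stop the real run at $20/\epsilon$ times this bound in the first case, and at $20$ times this bound in the second. If the run is stopped, or an operation is undefined, its output is arbitrary. Markov's inequality and the comparison following (4) now prove the sampling claim.

**The normalizing constant.** Let $X_i=e^{-\eta\beta_iU(y)}$ with $y$ drawn from $\mu_i$, and write $g(\beta)=\ln Z_0^\beta$. Then $\mathbb EX_i=Z_0^{\beta_{i-1}}/Z_0^{\beta_i}$. Put

$$v_i=\ln\frac{\mathbb EX_i^2}{(\mathbb EX_i)^2},\qquad D_i=g(\beta_i)-g(\beta_{i-1}),$$

with $\beta_{-1}=(1+\eta)\beta_0$. Since $X_i\le1$, (20) gives $0\le v_i\le1/2$.

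We have $\beta_{i-2}-(1+2\eta)\beta_i=\eta^2\beta_i$ and $-g'(\beta)\le A/\beta$. Consequently,

$$v_i=g((1+2\eta)\beta_i)-2g(\beta_{i-1})+g(\beta_i)\le D_i-D_{i-1}+A\eta^2 .$$

Thus $\sum_iv_i\le1/2+\ell/(4A)=\tilde O(1)$.

In the ideal run, $\prod_i\bar X_i$ has mean $Z_0^{\beta_0}/Z_0^{1}$ and relative variance at most $\exp(2\sum_iv_i/M')-1$. A choice $M'=\tilde O(\epsilon^{-2})$ makes its relative error at most $\epsilon/4$ with probability at least $9/10$. Together with $1\le Z_0^{\beta_0}\le1+\epsilon/40$ and the comparison following (4), this places the output within a factor $e^{\pm\epsilon}$ of $\mathcal Z$. The total failure probability is at most $3/20+1/10=1/4$.

**Complexity.** Each step of the chain costs $\tilde O(1)$ operations, and the preprocessing costs $O(n^3)$. The total is $\tilde O(n^2\tau\epsilon^{-2})$. Finally, $1/\kappa\le1+1/(\alpha+2\zeta)$. By (9), $\tau=O(n^4K^5/\epsilon)$ in general, and $\tau=O(n^3(1+1/\alpha)^4)$ when $\alpha>0$. ∎

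## References

[1] J. M. Bioucas-Dias and G. Valadão, "Phase unwrapping via graph cuts," *IEEE Trans. Image Process.*, vol. 16, no. 3, pp. 698–709, 2007.

[2] D. Ghiglia and M. Pritt, *Two-Dimensional Phase Unwrapping: Theory, Algorithms, and Software*. New York: Wiley, 1998.

[3] T. Flynn, "Two-dimensional phase unwrapping with minimum weighted discontinuity," *J. Opt. Soc. Amer. A*, vol. 14, no. 10, pp. 2692–2701, 1997.

[4] M. Costantini, "A novel phase unwrapping method based on network programming," *IEEE Trans. Geosci. Remote Sens.*, vol. 36, no. 3, pp. 813–821, 1998.

[5] J. Dias and J. Leitão, "The ℤπM algorithm for interferometric image reconstruction in SAR/SAS," *IEEE Trans. Image Process.*, vol. 11, no. 4, pp. 408–422, 2002.

[6] B. Frey, R. Koetter, and N. Petrovic, "Very loopy belief propagation for unwrapping phase images," in *Advances in Neural Information Processing Systems 14*, 2001.

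[7] G. Nico, "Phase reconstruction via simulated tempering," *Phys. Lett. A*, vol. 280, pp. 386–395, 2001.

[8] C. Garban and A. Sepúlveda, "Statistical reconstruction of the Gaussian free field and KT transition," arXiv:2002.12284, 2020.

[9] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, no. 4, pp. 671–697, 2004.

[10] T. Miao, "Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold," arXiv:2611.04786, 2026.

[11] N. Prokof'ev and B. Svistunov, "Worm algorithms for classical statistical models," *Phys. Rev. Lett.*, vol. 87, 160601, 2001.

[12] A. Collevecchio, T. Garoni, T. Hyndman, and D. Tokarev, "The worm process for the Ising model is rapidly mixing," *J. Stat. Phys.*, vol. 164, pp. 1082–1102, 2016.

[13] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, pp. 821–891, 2020.

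[14] P. Brändén, J. Leake, and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," *Israel J. Math.*, vol. 253, pp. 43–90, 2023.

[15] OpenAI, preprints on approximate counting of common bases of two matroids and of bounded contingency tables, 2026. Cited from memory; details not verified.

[16] R. Ahuja, D. Hochbaum, and J. Orlin, "Solving the convex cost integer dual network flow problem," *Management Sci.*, vol. 49, no. 7, pp. 950–964, 2003.

[17] M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum, "The relative complexity of approximate counting problems," *Algorithmica*, vol. 38, pp. 471–500, 2004.

[18] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
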